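\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{procedure}[theorem]{Procedure}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cat}{\mathcal{P}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The complexity of shortest walks in networks with additive gains and losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an additive flow network, sending $x$ units into an edge $e$ costs $c(e)x$ and delivers $x+g(e)$ units. Finding a cheapest simple path is strongly NP-hard, even in planar networks. We study cheapest \emph{walks}: edges may be repeated, and a capacity bounds each traversal separately. For integer data with gains and costs of arbitrary signs, we find three regimes. If gains and costs are written in unary, the optimum, which may be $-\infty$, is computable in polynomial time, even when the capacities and the initial flow are binary. If only the gains are unary, it is computable in time $L^{O(\log L)}$ on inputs of length $L$. Under the Exponential Time Hypothesis this exponent is optimal up to a constant factor, already for planar networks with gains in $\{-1,0,1\}$. If gains and costs are binary, the decision problem is PSPACE-complete, already on stars with nonnegative costs and no capacities. The three upper bounds also hold when edge costs are polynomials of fixed degree in the flow.
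\end{abstract}

\section{Introduction}

In a traditional network the cost of an edge does not depend on how the edge was reached. The Bellman--Ford algorithm then either finds a shortest walk or finds a negative cycle showing that there is none. In the \emph{additive flow networks} of Brandenburg and Cai~\cite{BC}, each edge adds a fixed amount to the flow or removes a fixed amount from it, and charges for every unit that enters. A vehicle that loads and unloads on its way is an example. Here a cycle is neither good nor bad in itself. It may be worth repeating exponentially often, until the flow has changed enough for another cycle to become better. The cost may also be unbounded below although no walk ever returns to a vertex with the same amount of flow.

Brandenburg and Cai proved that the shortest path problem in these networks is NP-hard, and gave a pseudo-polynomial algorithm when all gains and costs are nonnegative. Mirzaei and Kfoury~\cite{MK} proved that, with arbitrary signs, the shortest \emph{simple} path problem is strongly NP-hard in planar networks. They asked about approximation algorithms and about restrictions that make additive networks tractable. Simple paths with negative costs are hard in traditional networks too, so their theorem leaves open whether the problem that Bellman--Ford solves remains tractable under additive gains.

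We answer this question. Our problem is to move a given seed flow from the source to the sink along a walk of minimum cost. It coincides with the simple path problem in acyclic networks and in the nonnegative case of~\cite{BC}. The results are below. All data are integers, capacities and the seed are binary, and $L$ is the input length.
\begin{center}
\begin{tabular}{llll}
\hline
gains & costs & upper bound & lower bound\\
\hline
unary & unary & polynomial time & \\
unary & binary & time $L^{O(\log L)}$ & no time $L^{o(\log L)}$ under ETH, even if planar\\
binary & binary & polynomial space & PSPACE-hard, even on uncapacitated stars\\
\hline
\end{tabular}
\end{center}
The upper bounds include deciding whether the optimum is $-\infty$, and they hold for polynomial edge costs of any fixed degree. They all follow from one construction, which replaces the infinite graph of pairs (vertex, amount of flow) by a finite graph with the same optimum. For nonnegative unit costs we also determine approximability. With unary gains there is a fully polynomial approximation scheme. With binary gains, approximation within $2^{L^{1-\varepsilon}}$ is PSPACE-hard.

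An additive network is a one-counter automaton whose costs depend on the counter. Fearnley and Jurdzi\'nski~\cite{FJ} proved that reachability with one \emph{bounded} binary counter is PSPACE-complete (see also~\cite{One}). With capacities and binary gains, therefore, even feasibility is hard. We use their counter-stack automata to obtain hardness without capacities. Counter-dependent costs have been studied for long-run averages by Bouyer et al.~\cite{BMRLL} and by Chatterjee, Henzinger and Otop~\cite{CHO}. The latter authors gather equal cycles into blocks and arrive at quadratic inequalities over the integers. Colcombet et al.~\cite{COSW} do the same for products of Heisenberg matrices, which compose as additive edges with linear costs do. We also gather equal cycles, but by an argument on words that needs no integer programming. Our way of raising and lowering the peaks of a walk goes back to work on one-counter automata~\cite{VP}.

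The quasi-polynomial bounds draw on the theory of parametric shortest paths. We use Gusfield's halving argument~\cite{Gus}, the recursive construction of Carstensen~\cite{Car} and of Mulmuley and Shah~\cite{MS}, and its planarization by Gajjar and Radhakrishnan~\cite{GR}, who also extended Gusfield's bound to polynomial weights. Those results count the breakpoints of a parametric shortest path in a finite acyclic graph.

\paragraph{Organization of the Report.}
Section~\ref{sec:def} defines the problem. Section~\ref{sec:alg} gives the algorithm (Theorem~\ref{thm:alg}) and the approximation scheme. Section~\ref{sec:eth} proves the quasi-polynomial lower bound (Theorem~\ref{thm:eth}), and Section~\ref{sec:pspace} proves PSPACE-completeness (Theorem~\ref{thm:pspace}). Section~\ref{sec:future} lists some remaining questions.

\section{Definitions and preliminaries}\label{sec:def}

An additive flow network $N$ consists of a directed graph $(V,E)$, a source $s$, a sink $t$, capacities $u:E\to\Z_{>0}\cup\{\infty\}$, unit costs $c:E\to\Z$ and gains $g:E\to\Z$. Loops and parallel edges are allowed. We write $n=|V|\ge2$ and $m=|E|$. Sending $x$ units into $e$ costs $p_e(x)=c(e)x$.

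For the upper bounds we allow $p_e$ to be any integer polynomial of degree at most $D$, where $D\ge1$ is fixed. Let $G\ge1$ bound the absolute values of the gains, and let $C\ge1$ bound the absolute values of the nonconstant coefficients of the $p_e$. From now on $L$ is the length of the input with all numbers in binary.

\begin{definition}[Walks]
A walk $P=e_1\cdots e_\ell$ is a word of consecutive edges, and there is an empty walk at every vertex. A \emph{factor} of $P$ is a contiguous subwalk, possibly empty. We put $|P|=\ell$, $g(P)=\sum_i g(e_i)$ and
\[
\cost_x(P)=\sum_{i=1}^{\ell}p_{e_i}(x_{i-1}),\qquad\text{where } x_i=x+g(e_1\cdots e_i).
\]
This is a polynomial in $x$ of degree at most $D$. The walk is \emph{feasible from $x$} if $x_i\ge1$ for $0\le i\le\ell$ and $x_{i-1}\le u(e_i)$ for $1\le i\le\ell$. The \emph{type} of $P$ is the triple consisting of its first vertex, its last vertex and its gain.
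\end{definition}

\begin{definition}[Shortest walk problem]
Given $N$ and an integer seed $x_0\ge1$, compute $\OPT$, the infimum of $\cost_{x_0}(P)$ over the walks $P$ from $s$ to $t$ that are feasible from $x_0$. Thus $\OPT\in\Z\cup\{\pm\infty\}$. The decision version asks whether $\OPT\le K$ for a given integer $K$.
\end{definition}

\begin{example}
Take a path $s,v,w,t$ whose edges have gain $0$ and unit costs $0,M,0$. The last edge has capacity $1$ and all other capacities are infinite. Add a loop at $v$ with gain $1$ and unit cost $1$, and a loop at $w$ with gain $-1$ and unit cost $-2$. From seed $1$, a feasible walk to $t$ uses both loops the same number $k$ of times, and costs $M+k(2M-5-k)/2$. So $\OPT=-\infty$, although no walk improves on the simple path until $k>2M-5$.
\end{example}

A \emph{configuration} is a pair $(v,x)\in V\times\Z_{>0}$, and $x$ is its \emph{level}. Feasible walks are walks in the infinite graph of configurations, and $\dist(\alpha,\beta)$ is the infimum of their costs from $\alpha$ to $\beta$. Join $t$ to a new vertex $t'$ by an edge of gain $0$, and give $t'$ a loop of gain $-1$, both free and of infinite capacity. Then $\OPT=\dist(\alpha,\beta)$ for $\alpha=(s,x_0)$ and $\beta=(t',1)$. We work with this form in Section~\ref{sec:alg}.

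\begin{definition}[Orders on walks]
Fix an order on $E$. For walks of the same type, $P\prec_*Q$ means that $P$ is shorter than $Q$, or equally long and lexicographically earlier. We write $P\prec_xQ$ if $\cost_x(P)<\cost_x(Q)$, or if these costs are equal and $P\prec_*Q$.
\end{definition}

Replacing a factor by a $\prec_*$-smaller walk of the same type makes the whole walk smaller. The same holds for the cost orders, with the factor compared at the level where it starts.

\begin{definition}[Periodic walks]
A walk is \emph{periodic} if it is a factor of a power of a simple cycle of nonzero gain.
\end{definition}

Put $R=nG$. A periodic walk can be written both as $\gamma^kA$ and as $A'\gamma'^k$, where $\gamma,\gamma'$ are rotations of its cycle and $|A|,|A'|<n$. It follows that its levels stay within $R$ of the interval spanned by its first and last levels. If its gain exceeds $R$ in absolute value, then that gain has the sign of $g(\gamma)$.

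\section{Shortest walk problem with small gains}\label{sec:alg}

We shall find a finite set of marked levels, away from which an optimal walk can only go around a single cycle. Throughout the section we use the quantities
\[
R=nG,\qquad \rho=2n^2R^2,\qquad r=6\rho G,\qquad \Lambda=2nr,\qquad \sigma=\Lambda G.
\]
They are polynomial in $nG$ and satisfy
\[
nR<\rho,\qquad 3\rho\le\Lambda,\qquad n(r+R+1)\le\Lambda,\qquad R^2\le r\le\sigma/4.
\]
A walk with at most $\Lambda$ edges stays within $\sigma$ of its first level. The first lemma does not involve costs.

\begin{definition}[Rigid walks]
A walk is \emph{rigid} if any two of its factors that have the same type are equal as words.
\end{definition}

\begin{lemma}\label{lem:rigid}
The middle third of a rigid walk of length $3\rho$ is periodic.
\end{lemma}

\begin{proof}
A nonempty closed factor has nonzero gain, since otherwise it has the type of an empty factor. A factor that is a simple cycle is determined by its first vertex and its gain. So at most $2nR$ different words occur as such factors.

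Suppose that $\gamma B\gamma$ is a factor, where $\gamma$ is a simple cycle. The factors $\gamma B$ and $B\gamma$ have the same type, so they are equal. Hence $B$ is a prefix of a power of $\gamma$. Since $B$ is closed and $\gamma$ is simple, $B$ is a power of $\gamma$.

Cut the first third into $2nR^2$ blocks of $n$ edges, and choose in each block a factor that is a simple cycle. Some cycle $\gamma$ is chosen at least $R$ times. By the previous paragraph, the first third contains $\gamma^R$. Likewise the last third contains $\delta^R$ for a simple cycle $\delta$. We obtain a factor $\gamma^RP\delta^R$ in which $P$ contains the middle third.

Put $i=|g(\delta)|$ and $j=|g(\gamma)|$, so that $1\le i,j\le R$. If the two gains had opposite signs, then $\gamma^iP\delta^j$ and $P$ would be different factors of the same type. So the signs agree. Then $\gamma^iP$ and $P\delta^j$ have the same type and are equal. This gives $\gamma^{ik}P=P\delta^{jk}$ for all $k$, so $P$ is a prefix of a power of $\gamma$.
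\end{proof}

\begin{definition}[Catalog]
For a level $y$ let $E_y=\{e:u(e)\ge y\}$. There are at most $m+1$ such sets. A \emph{class} consists of all walks of a given type and a given length $\ell\le\Lambda$ whose edges lie in a given set $E_y$. Feasibility is not required. The \emph{catalog} $\Cat$ contains, for each nonempty class, its $\prec_*$-least member and its $\prec_x$-least member for every $x\in\Z$.
\end{definition}

\begin{lemma}\label{lem:catalog}
The catalog can be computed in time
\begin{equation}\label{eq:time}
L^{O(1)}\cdot\min\bigl\{(GC)^{O(1)},\ (nG)^{O(\log(nG))}\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
There are at most $(m+1)(nG)^{O(1)}$ nonempty classes. We give two bounds on the number of members of a class that are $\prec_x$-least for some $x$.

First, the cost polynomials of two such members cannot differ by a constant, since their order would then be independent of $x$. The nonconstant coefficients are integers of absolute value at most $\Lambda DC(1+\sigma)^D$. This gives the bound $(nGC)^{O(1)}$.

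The second bound follows Gusfield's argument. For a class, partition $\Z$ into maximal intervals on which the least member is constant. Let $\kappa(\ell)$ be the largest number of intervals over classes of length at most $\ell$. The order of two fixed walks changes at most $2D$ times as $x$ grows. So the least of $w$ fixed walks is described by at most $Dw^2$ intervals, and $\kappa(1)\le Dm^2$. Split a walk of length $\ell\ge2$ into halves. There are at most $w=n(2\sigma+1)$ choices for the middle vertex and the gain $d$ of the first half. For each choice, the least walk is the $\prec_x$-least first half followed by the $\prec_{x+d}$-least second half. Thus $\Z$ splits into at most $2w\kappa(\lceil\ell/2\rceil)$ intervals on which all these candidates are fixed. Hence
\[
\kappa(\ell)\le2Dw^3\kappa(\lceil\ell/2\rceil),\qquad\text{and so}\qquad \kappa(\Lambda)\le m^2(nG)^{O(\log(nG))}.
\]

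We compute the catalog by increasing length. A nonempty least member of a class has the form $eP$ with $P$ already in the catalog. For each pair of these candidates, compute $\lfloor\xi\rfloor$ for the real roots $\xi$ of the difference of their costs, unless that difference is identically zero. Sturm sequences and bisection do this in polynomial time. It then suffices to find the least candidate for $\prec_*$, for $x=0$, and for each integer $x$ within distance $1$ of a computed value.
\end{proof}

\begin{definition}[Marks]
The set $X$ of \emph{marks} contains $1$, the levels of $\alpha$ and $\beta$, and all finite capacities. It also contains $\lfloor\xi\rfloor$ for every real root $\xi\ge1$ of every nonzero polynomial
\begin{equation}\label{eq:psi}
\cost_x(P_1P_2P_3)-\cost_x(Q),
\end{equation}
where $P_1,P_2,P_3,Q\in\Cat$ and $P_1P_2P_3$ is a walk.
\end{definition}

The catalog contains the empty walks, so any of these four walks may be empty. On an interval of levels without marks, the set $E_y$ is constant, and every polynomial~\eqref{eq:psi} has constant sign (negative, zero or positive). We have $|X|\le m+3+D|\Cat|^4$. The coefficients in~\eqref{eq:psi} have absolute value $2^{O(L)}$, so Cauchy's root bound gives $\max X\le2^{O(L)}$.

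\begin{procedure}[Additive flow network into finite graph]\label{proc:H}
The vertices of the graph $H$ are the configurations whose level is within $12\sigma$ of a mark. There are three kinds of arcs between them.
\begin{enumerate}
\item A \emph{step} is a feasible traversal of one edge of $N$, with its cost.
\item A \emph{jump} goes from $(v,x)$ to $(v,x+kg(\gamma))$ and costs $\cost_x(\gamma^k)$. It exists whenever $\gamma\in\Cat$ is closed at $v$, $g(\gamma)\ne0$, $k\ge1$, and $\gamma^k$ is feasible from $x$.
\item A \emph{pump} goes from $(v,x)$ to $(w,x+g(P))$ and costs $-\infty$. It exists whenever $x>\max X$ and there are $\Gamma,P,\Delta\in\Cat$ such that:
\begin{itemize}
\item $P$ goes from $v$ to $w$, $\Gamma$ is closed at $v$, $\Delta$ is closed at $w$, and $g(\Gamma)=-g(\Delta)>0$;
\item $\Gamma P\Delta$ is feasible from $x$ and uses only edges of infinite capacity;
\item $\cost_x(\Gamma P\Delta)<\cost_x(P)$.
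\end{itemize}
\end{enumerate}
\end{procedure}

For a pump, put $h=g(\Gamma)$ and $\varphi(y)=\cost_y(\Gamma P\Delta)-\cost_y(P)$. All the walks $\Gamma^jP\Delta^j$ with $j\ge1$ are feasible from $x$ and end in the same configuration. Passing from $j$ to $j+1$ changes the cost by $\varphi(x+jh)$. This is at most $-1$, because $\varphi$ has no root in $[x,\infty)$. Therefore
\begin{equation}\label{eq:sound}
\dist(\alpha,\beta)\le\dist_H(\alpha,\beta).
\end{equation}
For the reverse inequality we cannot assume that an optimal walk exists. We use a local form of optimality, relative to one extra level $b$.

\begin{definition}[Tight walks and passages]
Let $X_b=X\cup\{b\}$. Let $W$ be a feasible walk whose first and last levels are in $X_b$, and let $F$ be a factor of $W$ starting at level $x$. A \emph{competitor} of $F$ is a walk $F'$ of the same type, feasible from $x$, such that $F$ and $F'$ both stay in one interval of levels disjoint from $X_b$. We call $W$ \emph{$b$-tight} if no factor has a competitor with $F'\prec_xF$, or if no factor has a competitor with $F'\prec_*F$.

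A configuration is \emph{near} a set of levels if its level is within $r$ of that set. A \emph{passage} of $W$ is a factor with at least two edges whose first and last configurations are near $X_b$, and whose other configurations are not.
\end{definition}

\begin{lemma}\label{lem:passage}
Every passage of a $b$-tight walk $W$ is periodic, and its factors of length at most $\rho$ belong to $\Cat$. If $b$ is within $10\sigma$ of a mark, then $H$ has a walk with the same ends and the same cost as $W$.
\end{lemma}

\begin{proof}
Take a configuration of the passage, with level $y$. Its distance from $X_b$ exceeds $r-G\ge5\rho G$. So the interval $J=[y-5\rho G,y+5\rho G]$ misses $X_b$, and it consists of positive levels because $1\in X$. Since $W$ starts and ends in $X_b$, it has at least $\rho$ edges before this configuration and at least $2\rho$ after it. Call these $3\rho$ edges the \emph{window}. They belong to $E_y$. Any walk of at most $3\rho$ edges from $E_y$ that starts at a configuration of the window stays in $J$ and is feasible.

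By tightness, every factor of the window is therefore least in its class over $E_y$, and belongs to $\Cat$. Let $F,F'$ be two factors of the window of the same type, starting at levels $x,x'$. Each is a competitor of the other. In the case of the cost orders this gives $F\preceq_xF'$ and $F'\preceq_{x'}F$. The difference of their costs has constant sign on $J$, so $\prec_x$ and $\prec_{x'}$ agree on this pair. Hence $F=F'$. In the case of $\prec_*$ the same conclusion is immediate. Thus the window is rigid.

By Lemma~\ref{lem:rigid}, the $\rho$ edges that follow any configuration of the passage form a periodic walk. For consecutive configurations these walks share $\rho-1\ge n$ edges, so they go around the same simple cycle. This proves the first assertion.

Now let $b$ be within $10\sigma$ of a mark. All configurations within $r+R$ of $X_b$ are then vertices of $H$. Each edge of $W$ outside the passages is a step of $H$. A passage $\gamma^kA$ with $|A|<n$ is a jump, omitted if $k=0$, followed by $|A|$ steps.
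\end{proof}

\begin{lemma}\label{lem:main}
The equality $\dist(\alpha,\beta)=\dist_H(\alpha,\beta)$ holds in $\Z\cup\{\pm\infty\}$.
\end{lemma}

\begin{proof}
Suppose not. By~\eqref{eq:sound}, some feasible walk from $\alpha$ to $\beta$ has cost $K<\dist_H(\alpha,\beta)$. Call a configuration \emph{useful} if it lies on a feasible walk from $\alpha$ to $\beta$. Add a \emph{return arc} from $\beta$ to $\alpha$, of cost $-K-1$, both to the configuration graph and to $H$. Denote the enlarged $H$ by $H^+$. A closed walk through a useful configuration contains only useful configurations. We first observe:
\begin{quote}
$(*)$\quad No closed walk of $H^+$ of negative cost, including $-\infty$, passes through a useful configuration whose level is within $10\sigma$ of a mark.
\end{quote}
Indeed, let such a configuration have level $y$. The $\prec_*$-least feasible walks from $\alpha$ to it and from it to $\beta$ are $y$-tight. By Lemma~\ref{lem:passage}, it lies on a walk from $\alpha$ to $\beta$ in $H$. A negative closed walk through it that avoids the return arc would give $\dist_H(\alpha,\beta)=-\infty$. A closed walk that uses the return arc $j\ge1$ times costs at least $j(\dist_H(\alpha,\beta)-K-1)\ge0$. This proves $(*)$.

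List the useful configurations by increasing level, breaking ties arbitrarily. They carry a negative closed walk, because of the return arc. Take the shortest initial part of the list that carries one, and let $\omega=(v,b)$ be its last member. Consider the nonempty closed walks from $\omega$ to $\omega$ whose inner configurations precede $\omega$ in the list. Some of them are negative. The finitely many earlier configurations carry no negative closed walk, so one of these walks, $Z$, is least by cost, then length, then lexicographic order.

The walk $Z$ is negative. It repeats no configuration except at its ends, since the part between two repetitions could be deleted. If $Z$ uses the return arc, cut it there. The one or two resulting walks are $b$-tight, because a competitor of any of their factors stays below level $b$.

If $b$ is within $10\sigma$ of a mark, then Lemma~\ref{lem:passage} turns $Z$ into a closed walk that contradicts $(*)$. So $b$ is farther than $10\sigma$ from every mark. Let $I$ be the maximal interval of levels without marks that contains $b$, and let $a$ be the largest mark below $b$.

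In a $b$-tight walk, call a passage \emph{long} if one end is near $b$ and the other is near $X$. The walk can move between these two regions only by long passages. A long passage stays in $I$, since its levels are farther than $G$ from every mark. It changes the level by more than $9\sigma$. Hence, next to either end, it contains full turns of its cycle whose total gain is at least $8\sigma$ in absolute value. A passage with both ends near $b$ is periodic, so it stays within $r+R$ of $b$.

\medskip\noindent\textbf{Case 1: $Z$ has no long passage.}
Then $Z$ stays in $[b-r-R,b]$, avoids the return arc, and has at most $n(r+R+1)\le\Lambda$ edges. Let $Z^*\in\Cat$ be the $\prec_b$-least member of its class over $E_b$. The cost of $Z^*$ is negative at $b$, and therefore throughout $I$. We show that $Z^*$ can be used at a lower level.

Let $W_1$ and $W_2$ be the $\prec_*$-least feasible walks from $\alpha$ to $\omega$ and from $\omega$ to $\beta$. Both are $b$-tight. Let $\gamma$ be the cycle of the last long passage of $W_1$, and let $\delta$ be the cycle of the first long passage of $W_2$. Choose a multiple $M$ of $|g(\gamma)g(\delta)|$ with $\sigma<M\le2\sigma$.

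At the end of that passage of $W_1$, delete $M/|g(\gamma)|$ turns if $g(\gamma)>0$, and insert that many if $g(\gamma)<0$. The rest of $W_1$ stayed within $r+R$ of $b$ and is now lowered by $M$. All new levels lie in $I$, so the new walk is feasible and ends at $(v,b-M)$. Similarly, at the start of the passage of $W_2$, delete $M/|g(\delta)|$ turns if $g(\delta)<0$, and insert that many otherwise. This gives a feasible walk from $(v,b-M)$ to $\beta$.

Thus $(v,b-M)$ is useful. From there $Z^*$ is feasible and negative, and it stays in $[b-3\sigma,b-1]$. This contradicts the choice of $\omega$.

\medskip\noindent\textbf{Case 2: $Z$ has a long passage.}
Read $Z$ cyclically. As $Z$ never exceeds level $b$, its long passages pair up into \emph{hills} $UPU'$. Here $U$ is a long passage rising from near $a$ to near $b$, and $U'$ is the next long passage, which descends to near $a$. The part $P$ between them stays in $[b-r-R,b]$ and has both ends in $[b-r,b]$. In particular $|P|\le\Lambda$ and $|g(P)|\le r$. As in Lemma~\ref{lem:passage}, the parts of $Z$ outside the hills are walks of $H^+$.

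Fix a hill, and let $x$ be the first level of $P$. Let $\gamma$ and $\delta$ be the cycles of $U$ and $U'$, rotated to start at the first and last vertex of $P$ respectively. Put
\[
\Gamma=\gamma^{|g(\delta)|},\qquad \Delta=\delta^{g(\gamma)},\qquad h=g(\Gamma)=-g(\Delta).
\]
Then $0<h\le R^2$. The walks $\gamma,\delta,\Gamma,\Delta$ are factors of passages and have at most $nR$ edges, so they belong to $\Cat$. Let $P^*\in\Cat$ be the $\prec_x$-least member of the class of $P$ over $E_b$. The polynomial
\[
\varphi(y)=\cost_y(\Gamma P^*\Delta)-\cost_y(P^*)
\]
has constant sign on $I$.

Call a level $y=x+jh$, with $j\in\Z$, \emph{admissible} if $[y-\sigma,y+\sigma]\subseteq I$. For such $y$, form $Z(y)$ from $Z$ as follows. Replace $P$ by $P^*$. If $j\ge0$, insert $\Gamma^j$ before it and $\Delta^j$ after it. If $j<0$, delete $\Gamma^{|j|}$ from the end of $U$ and $\Delta^{|j|}$ from the start of $U'$. The deletion is possible because the full turns in each of $U,U'$ change the level by at least $x-a-2r-R\ge x-y$. In $Z(y)$ the walk $P^*$ starts at level $y$. All new levels lie in $I$, so $Z(y)$ is feasible. Moreover
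\[
\cost(Z(x))\le\cost(Z),\qquad \cost(Z(y+h))-\cost(Z(y))=\varphi(y)
\]
whenever $y$ and $y+h$ are admissible.

Suppose that $\varphi\ge0$ on $I$, and choose an admissible $y\in[b-3\sigma,b-2\sigma]$. Then $Z(y)$ is shorter than $Z$ and costs no more. Its new configurations lie below level $b$, and they are useful because $Z(y)$ still meets $Z$. If $P$ contains $\omega$, then $Z(y)$ is a negative closed walk on configurations preceding $\omega$, contrary to the choice of $\omega$. Otherwise $Z(y)$ contradicts the choice of $Z$. Hence $\varphi<0$ on $I$, for every hill.

Assume first that there is a mark above $b$, and let $a'$ be the least one. Raise the hill to an admissible $y\in[a'-3\sigma,a'-2\sigma]$. This does not increase the cost. Now $P^*$ consists of steps of $H$. The extended $U$ consists of fewer than $n$ steps followed by a jump, and the extended $U'$ of a jump followed by fewer than $n$ steps.

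Assume instead that $a=\max X$, so that all edges of $E_b$ have infinite capacity. Choose an admissible $y=x-jh\in[a+2\sigma,a+3\sigma]$. The hill contains $\Gamma^jP\Delta^j$, running from level $y$ to level $y+g(P)$. Since $\Gamma P^*\Delta$ is feasible from $y$ and $\varphi(y)<0$, we may replace this factor by a pump. What remains of $U$ and $U'$ consists of steps and jumps.

The hills share no edge occurrences, so we can do this to all of them. The result is a negative closed walk of $H^+$ through the first configuration of a hill. That configuration is useful and near $X$, which contradicts $(*)$.
\end{proof}

\begin{theorem}\label{thm:alg}
Consider additive flow networks with integer data, gains of arbitrary signs, and polynomial edge costs of fixed degree. The value $\OPT\in\Z\cup\{\pm\infty\}$ can be computed in time
\[
L^{O(1)}\cdot\min\bigl\{(GC)^{O(1)},\ (nG)^{O(\log(nG))}\bigr\}.
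\]
If it is finite, a shortest walk can be found in the same time, written as a concatenation of edges and powers of closed walks with binary exponents.
\end{theorem}

\begin{proof}
Compute $\Cat$ by Lemma~\ref{lem:catalog}, then $X$, and then $H$. The size of $H$ is polynomial in $L$, $G$ and $|\Cat|$, and its numbers have $O(L)$ bits. The levels from which a given walk is feasible form an interval, so a jump is tested by checking its first and last turn. Its cost is the sum of a polynomial over an arithmetic progression, which has a closed form. Pumps are tested directly.

If $H$ has no walk from $\alpha$ to $\beta$, answer $+\infty$. Otherwise delete the vertices that lie on no such walk. If a pump remains, answer $-\infty$. If none remains, run the Bellman--Ford algorithm. The answer is correct by Lemma~\ref{lem:main}, and the total time is of the form~\eqref{eq:time}.
\end{proof}

\begin{corollary}\label{cor:fptas}
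Suppose that $p_e(x)=c(e)x$ with $c\ge0$, and that a feasible walk exists. For $0<\varepsilon\le1$, a feasible walk of cost at most $(1+\varepsilon)\OPT$ can be found, in the same compressed form, in time polynomial in $L$, $G$ and $1/\varepsilon$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:main} and the bound on $\max X$, some shortest walk stays below a level $Y=2^{O(L)}$ that is known in advance. Put $y_0=0$ and $y_{i+1}=\lfloor(1+\varepsilon)(y_i+1)\rfloor$. The sequence passes $Y$ after $O(L/\varepsilon)$ terms, and every level $x\le Y$ satisfies $x\le y_i\le(1+\varepsilon)x$ for some $i$.

Replace each edge $e$ by parallel copies, one for each of these terms $y_i\ge1$. The copy has gain $g(e)$, capacity $\min\{u(e),y_i\}$ and the constant cost $c(e)y_i$. A feasible walk of the new network gives a feasible walk of $N$ that costs no more. The new optimum is at most $(1+\varepsilon)\OPT$. All cost polynomials are now constant, so Theorem~\ref{thm:alg} applies with $C=1$.
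\end{proof}

\section{Shortest walk problem in planar networks with unit gains}\label{sec:eth}

We now show that the logarithm in the exponent of Theorem~\ref{thm:alg} is needed. We use the following consequence of the Exponential Time Hypothesis (ETH): $3$-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$~\cite{IPZ}. In our reduction, the flow runs through the codes of all $k$-tuples of vertices of a graph. The walk makes one round per tuple, and a round is slightly cheaper when the tuple is a clique.

Fix integers $q,k\ge2$. Write $\lambda\in\{0,\dots,q^k-1\}$ as $\lambda=\sum_{j=1}^kd_jh_j$, where $h_j=q^{k-j}$ and $0\le d_j<q$. Put
\[
\mu_j=\sum_{l<j}d_lh_l,\qquad w_j(z)=h_jz(z+1)-z(2\lambda+1),\qquad Q_j(z)=w_j(z)+2z\mu_j.
\]
We have $Q_j(z)-Q_j(z-1)=2(zh_j-(\lambda-\mu_j))-1$. This is at most $-1$ for $z\le d_j$ and at least $1$ for $z>d_j$. Consequently, for integers $z$,
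\begin{equation}\label{eq:digit}
Q_j(d_j)\le Q_j(0)=0,\qquad Q_j(z)\ge Q_j(d_j)+1\quad\text{if }z\ne d_j.
\end{equation}

\begin{definition}[Gadgets and tables]
For $0\le j\le k$ let $S_j=\{0,\dots,(k-j+1)(q-1)\}$. A \emph{$j$-gadget} is a directed acyclic graph drawn without crossings in a rectangle, whose edge weights are affine functions of $\lambda$. It has inputs on the left side and outputs on the right side, both indexed in order by $S_j$. A \emph{table} for it is a function $S_j\times\{0,\dots,q-1\}\to\Z$.
\end{definition}

The next procedure follows the three-copy recursion of~\cite{MS} and the treatment of crossings in~\cite{GR}. We add tables, so that the distances can depend on each digit of $\lambda$ in a prescribed way.

\begin{procedure}[Tables into gadget]\label{proc:gadget}
The input is $j$, an integer $A\ge1$, and tables $f_1,\dots,f_j$ with values in $[-A,A]$. For $j=0$, join each input to the output of the same index by an edge of weight $0$. For $j\ge1$, put
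\[
\theta=6kq^2A,\qquad A'=8k\theta q^{k+1},\qquad T_l(i,z)=2\theta izh_l,
\]
and proceed as follows.
\begin{enumerate}
\item Recursively build three $(j-1)$-gadgets with the bound $A'$, and place them from left to right. For $l<j$ their tables are $f_l-T_l$, $2T_l$ and $-T_l$ respectively, where $f_l$ is extended by zero. These tables have values in $[-A',A']$.
\item For $i\in S_j$ and $0\le z<q$, join output $i$ of the first gadget to input $i+z$ of the second by a \emph{link} of weight $\theta w_j(z)+f_j(i,z)$. Also join output $i+z$ of the second to input $i$ of the third by a link of weight $\theta w_j(z)$.
\item Draw each of the two families of links as straight segments across a strip of width $1$, with index $i$ at height $i$. Put a vertex at each crossing. Divide the weight of each link among its pieces in proportion to their widths.
\item The new inputs are the inputs of the first gadget with indices in $S_j$. The new outputs are the outputs of the third gadget with indices in $S_j$.
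\end{enumerate}
\end{procedure}

\begin{lemma}\label{lem:gadget}
There is an integer polynomial $\Phi$ of degree at most $2$ in $d_1,\dots,d_k$, depending on $q,k,j,A$ but not on the tables, with the following property. For every $\lambda\in\{0,\dots,q^k-1\}$, the distance from input $i$ to output $i'$ in the gadget of Procedure~\ref{proc:gadget} equals
\[
\Phi+\sum_{l\le j}f_l(i,d_l)
\]
if $i=i'$, and is at least $\Phi+5kA$ otherwise. All weights have integer coefficients after multiplication by $q!$. For $j=k$ and $A=1$, the gadget and $\Phi$ can be computed in time $3^k(kq)^{O(1)}$.
\end{lemma}

\begin{proof}
We first check that step 3 preserves distances across a strip. Crossings occur at abscissas with denominators less than $q$. So the width of every piece is a multiple of $1/q!$ and is at least $1/q^2$. Let a path across the first strip use pieces of slopes $z_a$ and widths $t_a$. Its total rise $z=\sum_at_az_a$ is an integer in $[0,q-1]$, so its ends are joined by a link. As $w_j$ is quadratic, the weight of the path is at least
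\[
\theta\sum_at_aw_j(z_a)-A=\theta w_j(z)+\theta h_j\sum_at_a(z_a-z)^2-A.
\]
If the path is not that link, the last sum is at least $1/q^2$. Its weight is then at least $\theta w_j(z)+A$, which is no less than the weight of the link. The second strip is symmetric.

We now use induction on $j$, with $\Phi=0$ for $j=0$. Let $\Phi'$ be the common polynomial of the three smaller gadgets, and set $\Phi=3\Phi'+2\theta Q_j(d_j)$. By~\eqref{eq:digit}, $\Phi\le3\Phi'$.

Every path across a smaller gadget weighs at least $\Phi'-kA'$. Every link weighs at least $-A'$, since $|w_j(z)|\le2q^{k+1}$. So a path that leaves one of the smaller gadgets at a different index from the one at which it entered weighs at least
\[
3\Phi'+5kA'-2kA'-2A'\ge\Phi+5kA.
\]
Any other path from input $i$ to output $i'$ uses two links with parameters $z,z'$ such that $i+z=i'+z'$. The tables $T_l$ contribute $2\theta\mu_j(-i+2(i+z)-i')=2\theta\mu_j(z+z')$. Hence the least weight of such a path is
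\[
3\Phi'+\theta\bigl(Q_j(z)+Q_j(z')\bigr)+\sum_{l<j}f_l(i,d_l)+f_j(i,z).
\]
If $z=z'=d_j$, then $i=i'$ and this is the claimed distance, which is at most $\Phi+kA$. Otherwise it is at least $\Phi+\theta-kA\ge\Phi+5kA$, by~\eqref{eq:digit}.

Finally, the full recursion has fewer than $3^k$ strips, each of size $(kq)^{O(1)}$. Each level of the recursion adds $O(k\log(kq))$ bits to $A$.
\end{proof}

\begin{procedure}[Clique instance into parametric graph]\label{proc:clique}
Let $\mathcal G$ be a simple graph on $\{0,\dots,q-1\}$. All gadgets below have $j=k$ and $A=1$.
\begin{enumerate}
\item For each $a\in\{1,\dots,k\}$ build a gadget with the following tables. Put $f_a(i,z)=0$ if $z=i$. For $l\ne a$, put $f_l(i,z)=0$ if $i$ and $z$ are adjacent in $\mathcal G$. All other entries are $1$. Join a new entry vertex to all inputs, and all outputs to a new exit vertex, by edges of weight $0$.
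\item Connect these $k$ graphs in series. Build a second such chain in which all tables are zero, and append to it an edge of weight $1$.
\item Connect the two chains in parallel from a vertex $o$ to a vertex $o'$. Multiply all weights by $q!$.
\end{enumerate}
\end{procedure}

\begin{lemma}\label{lem:clique}
The graph of Procedure~\ref{proc:clique} is planar and acyclic, with $o$ and $o'$ on the outer face. If $F(\lambda)$ is its distance from $o$ to $o'$, then
\[
\sum_{\lambda=0}^{q^k-1}F(\lambda)=K_0-q!\cdot(\text{the number of ordered $k$-cliques of }\mathcal G),
\]
where $K_0$ is computable in time $3^k(kq)^{O(1)}$.
\end{lemma}

\begin{proof}
The first assertion is clear from the drawings. By Lemma~\ref{lem:gadget}, the distance across gadget $a$ is $\Phi$ if $d_a$ is adjacent to every $d_l$ with $l\ne a$, and is at least $\Phi+1$ otherwise. The distance across the second chain is $k\Phi+1$. Thus $F(\lambda)/q!$ equals $k\Phi$ if $(d_1,\dots,d_k)$ is a clique, and $k\Phi+1$ otherwise. Take $K_0=q!\sum_\lambda(k\Phi+1)$. As $\Phi$ is quadratic in the digits, this sum can be evaluated one monomial at a time.
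\end{proof}

\begin{theorem}\label{thm:eth}
Assume ETH. No algorithm decides $\OPT\le K$ in time $L^{o(\log L)}$ for planar additive flow networks with gains in $\{-1,0,1\}$ and binary unit costs. This remains true under either one of the following restrictions:
\begin{enumerate}
\item[(a)] the unit costs are nonnegative and only one capacity is finite (the seed is binary);
\item[(b)] the seed is $1$ and all capacities are infinite (the unit costs have both signs).
\end{enumerate}
\end{theorem}

\begin{proof}
Two consecutive edges, with gains $1,-1$ and unit costs $a-b,b$, preserve the level $x$ and cost $(a-b)x+b(x+1)=ax+b$. In this way we can realize every edge of the graph of Procedure~\ref{proc:clique}, for $\lambda$ equal to $x$ minus a constant. Add free edges $(s,o)$ and $(o,t)$ of gain $0$. Capacities are infinite unless stated otherwise.

For (a), take $\lambda=x-2$ and the seed $q^k+1$. Add a free edge $(o',o)$ of gain $-1$, and give $(o,t)$ capacity $1$. Every feasible walk from $s$ to $t$ goes from $o$ to $o'$ exactly once for each $\lambda=q^k-1,\dots,0$. Hence $\OPT=\sum_\lambda F(\lambda)$. To remove negative costs, take a topological numbering $\pi$ of the acyclic graph. Add $T(\pi(w)-\pi(v))$ to the two unit costs that realize its edge $(v,w)$, where $T$ is the largest absolute value of a unit cost. Every round at level $x$ becomes more expensive by the same amount, $T(\pi(o')-\pi(o))(2x+1)$.

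For (b), take $\lambda=x-1$. Let $S$ be the sum of $|a|+|b|$ over all edge weights $ax+b$, and put $T=S(q^k+1)+1$. Lead from $o'$ back to $o$ by a pair of edges realizing the weight $T(2x-2q^k-1)$, followed by a free edge of gain $1$. A path from $o$ to $o'$ at level $x$ has weight in $[-Sx,Sx]$. So every round with $x\le q^k$ has negative cost, and every later round has positive cost. A shortest walk therefore makes exactly the rounds $x=1,\dots,q^k$.

In both cases the network is planar, and $\OPT$ differs from $\sum_\lambda F(\lambda)$ by an easily computed number. By Lemma~\ref{lem:clique}, we have reduced the $k$-clique problem on $q$ vertices to the decision problem in time $3^k(kq)^{O(1)}$.

Given a graph with $\nu$ vertices, split them into $k=\lceil\sqrt\nu\,\rceil$ groups of size at most $k$. The vertices of $\mathcal G$ are the proper $3$-colorings of the individual groups. Two are adjacent if they color different groups and are compatible. Then $q\le k3^k$, and $\mathcal G$ has a $k$-clique exactly when the given graph is $3$-colorable. The resulting instance has length $L=2^{O(k)}$. Time $L^{o(\log L)}$ would thus be time $2^{o(k^2)}=2^{o(\nu)}$, contrary to ETH.
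\end{proof}

\section{Shortest walk problem with binary gains}\label{sec:pspace}

A \emph{counter-stack automaton}~\cite{FJ} has finitely many locations and nonnegative integer counters $z_1,\dots,z_k$, which are initially zero. A transition leads from one location to another. It tests a final segment $z_i,\dots,z_k$ of the counters, possibly empty, for equality with given constants. It then resets some of the tested counters to zero, and adds given nonnegative constants to all the others. All constants are binary.

\begin{lemma}[{\cite[Theorem 9 and its proof]{FJ}}]\label{lem:FJ}
It is PSPACE-hard to decide whether a counter-stack automaton can reach a given location with given counter values, even when the input includes a binary bound $b$ on all reachable counter values.
\end{lemma}

We put such an instance in a uniform shape. Number the locations from $1$, and regard the location as a last counter $z_\kappa$, with $\kappa=k+1$, which every transition tests. Add a transition that tests for the target and leads to the zero vector. Increase $b$ to at least the number of locations, and discard the transitions that test for a value above $b$. A counter that is reset has a known value. So each transition $\tau$ now tests $z_j=a_j$ for $i\le j\le\kappa$, where $i\le\kappa$, and adds a fixed integer vector $(\delta_1,\dots,\delta_\kappa)$. All reachable vectors lie in $\{0,\dots,b\}^\kappa$. The question is whether the zero vector is reachable from the initial vector $z^0$.

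Without capacities we cannot forbid a flow that is too large. We can make it cost more than an entire correct computation.

\begin{procedure}[Counter-stack automaton into additive flow network]\label{proc:star}
Let $\eta\ge1$ be an integer. Put $S=(b+1)^\kappa$ and $B=2bS\eta$. Encode a vector $z$ by the level $x(z)=1+\sum_{j=1}^\kappa z_jB^j$. The seed is $1$ and all capacities are infinite.
\begin{enumerate}
\item Create a center $o$ and a free edge $(s,o)$ of gain $x(z^0)-1$.
\item For each transition $\tau$ as above, put $A_\tau=\sum_{j\ge i}a_jB^j$ and create a vertex $v_\tau$. Add a free edge $(o,v_\tau)$ of gain $-A_\tau$. Add an edge $(v_\tau,o)$ of gain $A_\tau+\sum_j\delta_jB^j$ and unit cost $B^{\kappa-i}$.
\item Add an edge $(o,t)$ of gain $0$ and unit cost $B^{\kappa-1}$.
\end{enumerate}
\end{procedure}

The underlying simple undirected graph of this network is a star.

\begin{lemma}\label{lem:star}
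If the zero vector is reachable, then $\OPT\le B^\kappa/\eta$. Otherwise $B^\kappa<\OPT<\infty$.
\end{lemma}

\begin{proof}
Suppose that a walk is at $(o,x(z))$ for a reachable vector $z$, and moves to $v_\tau$. Its level becomes
\[
\Bigl(1+\sum_{j<i}z_jB^j\Bigr)+\sum_{j\ge i}(z_j-a_j)B^j.
\]
The first term lies between $1$ and $2bB^{i-1}\le B^i$. If $z$ passes the test of $\tau$, the second term vanishes. The walk then returns to $o$ with the code of the successor of $z$, at a cost of at most $2bB^{\kappa-1}$. If $z$ fails the test, the second term is a nonzero multiple of $B^i$, because all digits are less than $B$. Then either the level is not positive and the move is infeasible, or the level exceeds $B^i$ and leaving $v_\tau$ costs more than $B^\kappa$. The edge $(o,t)$ costs $B^{\kappa-1}$ if $z=0$, and more than $B^\kappa$ otherwise.

If the zero vector is reachable, it is reachable by fewer than $S$ transitions. The corresponding walk costs at most $2bSB^{\kappa-1}=B^\kappa/\eta$. If it is not reachable, every feasible walk to $t$ either fails a test for a first time, or enters $(o,t)$ with the code of a nonzero vector. No cost is negative, so the walk costs more than $B^\kappa$. The walk $s,o,t$ is always feasible.
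\end{proof}

\begin{theorem}\label{thm:pspace}
For binary integer data and polynomial edge costs of fixed degree, $\OPT$ can be computed in polynomial space. Deciding $\OPT\le K$ is PSPACE-complete, even on stars with seed $1$, infinite capacities and costs $c(e)x$ with $c\ge0$. For every fixed $\varepsilon>0$, it is PSPACE-hard to approximate $\OPT$ on these instances within a factor $2^{L^{1-\varepsilon}}$.
\end{theorem}

\begin{proof}
Hardness follows from Lemmas~\ref{lem:FJ} and~\ref{lem:star}. For the approximation bound, let $L_0$ be the size of the instance of Lemma~\ref{lem:FJ}, and take $\eta=2^{L_0^d}$. Then $L\le L_0^{d+O(1)}$, so $\eta\ge2^{L^{1-\varepsilon}}$ for a large enough constant $d$.

For the upper bound we use the graph $H$ without constructing it. It has $2^{O(L)}$ vertices. Each step, each jump and the walk $\Gamma P\Delta$ of each pump has length and absolute cost $2^{O(L)}$. By Lemma~\ref{lem:main}, a finite optimum is attained by a walk of length $2^{O(L)}$, and has absolute value at most a known bound $Y=2^{O(L)}$.

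If $\OPT=-\infty$, then $H$ has a walk from $\alpha$ to $\beta$ with $2^{O(L)}$ arcs that contains a pump or a negative cycle. Expand it into a feasible walk, using $\Gamma P\Delta$ for each pump. Every further repetition of the pump or cycle adds $2^{O(L)}$ edges and lowers the cost by at least $1$.

In all cases, therefore, $\OPT\le K$ is witnessed by a walk with at most $2^{O(L)}(|K|+1)$ edges. Guess this walk edge by edge, storing only the configuration, the cost and the number of edges so far. This takes polynomial space, and Savitch's theorem~\cite{Sav} removes the nondeterminism. Binary search over $K\in[-Y-1,Y]$ then determines $\OPT$, including the two infinite values.
\end{proof}

\section{Conclusion and future work}\label{sec:future}

Shortest walks in additive flow networks with integer data can be found in pseudo-polynomial time, with no condition on the signs of gains and costs. Large capacities and a large seed do not affect this. Large costs raise the complexity to quasi-polynomial time, which is necessary under ETH, and large gains make the problem PSPACE-complete. The last result holds on stars, so bounded outerplanarity or treewidth does not help when the numbers are binary.

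Our lower bound for unit gains uses planar networks of unbounded width. We do not know whether unary gains and binary costs admit a polynomial algorithm on $k$-outerplanar networks for fixed $k$. We also leave open the exact complexity for binary gains and unary costs when there are no capacities. Finally, we have not tried to reduce the degree of the polynomial in Theorem~\ref{thm:alg}. A sharper form of Lemma~\ref{lem:rigid} and a smaller set of marks would be the first steps toward a practical algorithm.

\end{document}
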